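# A lower bound for rounding spreading metrics beyond the first moment

Claude

*Autonomous unpublished manuscript*

## Abstract

The rounding theorem behind the Feige–Lee algorithm turns an $\Omega(1)$-separable spreading metric into a linear arrangement and loses a factor $O(\log\log n)$ in average edge length. We show that for the $L_p$ average with any $p>1$, a loss of $\Omega((\log\log n)^{1-1/p})$ is unavoidable, even on unweighted trees of maximum degree 3. The example is optimal as a function of local density: for fixed $p<\infty$, the worst optimal $L_p$ average among unweighted trees of local density at most $D$ is $\Theta_p(D^{2-1/p})$.

## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices. A *linear arrangement* is a bijection $\pi:V\to\{1,\dots,n\}$, and it gives the edge $uv$ the length $|\pi(u)-\pi(v)|$. For $1\le p<\infty$, the *minimum $p$-sum* problem asks for an arrangement minimizing

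$$\|\pi\|_p=\Big(\frac1{|E|}\sum_{uv\in E}|\pi(u)-\pi(v)|^p\Big)^{1/p}.$$

The case $p=1$ is minimum linear arrangement (MLA), and the limit $p\to\infty$ is bandwidth.

Feige and Lee [9] and Charikar, Hajiaghayi, Karloff, and Rao [3] approximate MLA within $O(\sqrt{\log n}\log\log n)$. In [9], the first factor is the price of finding large well-separated sets in a spreading metric. The second is the price of rounding such a *separable* metric by the method of Rao and Richa [13]. Janfaza and Qaempanah [11] recently obtained the ratio $O(\sqrt{\log n})$ by a different route. Devanur, Khot, Saket, and Vishnoi [6] prove an $\Omega(\log\log n)$ integrality gap for the semidefinite relaxation of MLA, and the preprint [12] gives a gap close to $\sqrt{\log n}$ for uniform sparsest cut. These gaps concern the cost of a single cut, and so bear on the first factor.

In this note we show that a power of the second factor is necessary as soon as $p>1$. For infinitely many $n$, we construct an unweighted tree and a 1-separable spreading metric on it such that every arrangement is worse than the metric by a factor $\Omega((\log\log n)^{1-1/p})$. The metric can be taken Euclidean. Hence the Euclidean spreading relaxation of the sum of squared lengths, of the kind introduced by Blum, Konjevod, Ravi, and Vempala [2], has gap $\Omega(\log\log n)$. We know of no earlier unbounded gap for this relaxation, or for $\Omega(1)$-separable metrics at any fixed finite $p$. Our bound gives nothing at $p=1$, where the gap on trees is constant.

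The closest earlier examples concern bandwidth. Chvátalová [5] and Chung and Seymour [4] construct trees with bounded local density and unbounded bandwidth; see [7] for the history. From [4] we borrow the idea of a recursive comb whose paths are forced to overlap. Those examples give no gap for fixed finite $p$, because we also prove that every tree of local density at most $D$ has an arrangement with $\|\pi\|_p=O_p(D^{2-1/p})$. Our trees attain this bound. Their new feature is that each comb carries teeth of two widely different sizes, which spreads the obstruction over a constant fraction of the line.

## 2 The construction

We use the relaxation of [8], normalized as in [9]. A metric $d$ on $V$ is *spreading* if distinct points are at distance at least 1 and

$$\sum_{v\in S}d(u,v)\ge \frac{|S|^2}{5}\qquad\text{whenever } u\in S\subseteq V \text{ and } |S|\ge2.$$

Define $\|d\|_p$ as above, with $d(u,v)$ in place of $|\pi(u)-\pi(v)|$. Minimizing $\|d\|_p$ over spreading metrics is a relaxation of minimum $p$-sum. It remains one if $d$ is required to be Euclidean, or of *negative type*, meaning that $\sqrt d$ is Euclidean.

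A metric is *$\varepsilon$-separable* if every $S\subseteq V$ with $|S|\ge2$ has two subsets of size $\Omega(|S|)$ at distance at least $\varepsilon|S|$ from each other. The rounding theorem is the following.

**Theorem 2.1** ([13], as formulated in [9]). *Let $d$ be an $\varepsilon$-separable metric on $V$ with $\varepsilon=\Omega(1/\log n)$ and all nonzero distances at least 1. For any edge weights $w\ge 0$, some arrangement $\pi$ satisfies*

$$\sum_{uv\in E}w(u,v)\,|\pi(u)-\pi(v)|\le O(\log\log n/\varepsilon)\sum_{uv\in E}w(u,v)\,d(u,v).$$

Our main result limits its extension to higher moments.

**Theorem 2.2.** *For every positive multiple $h$ of 4, there is an $n$-vertex tree $T$ of maximum degree 3, with $\log\log n=\Theta(h)$, that has the following properties.*

1. *$T$ is a subgraph of the grid $\mathbb Z^2$. Let $d$ be $60h$ times either the path metric of $T$ or the Euclidean metric. Then $d$ is spreading, 1-separable, and of negative type, and it gives every edge the length $60h$.*
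2. *There is a distribution over arrangements in which every edge has expected length at most $150h$.*
3. *In every arrangement $\pi$, some set of at most $20n/h$ edges has total length at least $hn/192$. Consequently $\|\pi\|_p\ge h^{2-1/p}/3840$ for all $p\ge1$.*

Parts 1 and 3 give the gap $\Omega((\log\log n)^{1-1/p})$. By part 2, the gap persists when $\|d\|_p$ is minimized over any convex set of metrics that contains those of all arrangements. No valid linear inequalities in the variables $d(u,v)$ can remove it.

The *local density* of a graph is the least $D$ such that every ball of radius $r\ge1$ in its path metric has at most $Dr$ vertices. If some spreading metric gives all edges length at most $L$, then applying the spreading constraint to balls gives $D\le5L$. The next theorem therefore shows that the exponent in part 3 is the best possible for trees.

**Theorem 2.3.** *For each $1\le p<\infty$ there is a constant $C_p$ such that every tree with at least one edge and local density at most $D$ has an arrangement with $\|\pi\|_p\le C_pD^{2-1/p}$.*

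We now define $T$. Put $R=16h^2$. List the binary strings of length at most $h$ lexicographically, with each string preceding its extensions and 0 preceding 1. If $\alpha$ is the $i$-th string from the end, set $\ell(\alpha)=R^i$. Thus

$$\ell(\alpha)\ge R\,\ell(\beta)\quad\text{whenever $\alpha$ precedes $\beta$.}\tag{1}$$

The tree $T_\alpha$ has a path, its *spine*, with vertices numbered $1,\dots,\ell(\alpha)$. Vertex 1 is the root. If $|\alpha|=h$, the spine is the whole tree. Otherwise, for $b\in\{0,1\}$, we join each spine vertex whose number is an odd multiple of $\ell(\alpha b)$ to the root of a new copy of $T_{\alpha b}$. These copies are the *children* of $T_\alpha$. They are *coarse* if $b=0$ and *fine* if $b=1$. Let $T=T_\emptyset$. Since $R$ is even, no vertex receives two children, and the maximum degree is 3.

A vertex has *type* $\alpha$ if it lies on the spine of a copy of $T_\alpha$. Exactly $2^{-|\alpha|}\ell(\emptyset)$ vertices have type $\alpha$, and

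$$|T_\alpha|=(h-|\alpha|+1)\,\ell(\alpha).\tag{2}$$

In particular $n=(h+1)R^{2^{h+1}-1}$, so $\log\log n=\Theta(h)$. A child with $\lambda$ spine vertices has at most $h\lambda$ vertices. By induction, all of them are within $2\lambda$ edges of the vertex to which the child is attached.

To draw $T_\alpha$ in the grid, put spine vertex $i$ at $(i,0)$. Draw the children recursively and turn them through a right angle, coarse children upward and fine children downward. By induction and (1), the drawing lies in

$$[1,\ell(\alpha)]\times[-\ell(\alpha)/R,\ \ell(\alpha)/R],$$

and the boxes of different children are disjoint from each other and from the spine.

**Lemma 2.4.** *An axis-parallel square $Q$ of side $s\ge1$ contains at most $30hs$ vertices of $T_\alpha$.*

*Proof.* Call a child *short* if its spine has $\lambda\le2s$ vertices, and *long* otherwise. Among the children of one kind, $Q$ meets at most one if they are long, and at most $s/(2\lambda)+2$ if they are short. Hence, in any copy, the spine and the short children together contribute at most

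$$s+1+2h(s/2+4s)\le10hs$$

vertices to $Q$.

Suppose that $Q$ misses the line through the spine. Then it meets children of only one kind. If they are short we are done, and if they are long we apply induction to the only one that $Q$ can meet.

Suppose that $Q$ meets this line. It meets at most two long children. In the coordinates of such a child, every point of $Q$ has first coordinate at most $s$. The child's own long children have first coordinate greater than $2s(1-1/R)>s$, so $Q$ misses them. The total is at most $3\cdot10hs$. $\square$

*Proof of part 1 of Theorem 2.2.* By the lemma, a Euclidean ball of radius $r\ge1$ contains at most $60hr$ vertices. The path metric dominates the Euclidean one. Thus, for either choice of $d$, the $i$-th nearest other vertex to $u$ is at distance at least $i+1$, and $d$ is spreading. Both metrics embed isometrically in $L_1$, so they are of negative type.

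Let $|S|=k\ge2$ and $j=\lceil k/8\rceil$. Consider the rectangle bounded, in each coordinate, by the $j$-th smallest and $j$-th largest values in $S$. It omits at most $4(j-1)<k/2$ points of $S$. It therefore contains at least two points, and its longer side $s$ satisfies $s\ge1$ and $30hs>k/2$. The first $j$ and last $j$ points in that direction are at distance at least $60hs>k$ under $d$. $\square$

Part 2 follows from the absence of a gap at $p=1$. The argument is the classical decomposition for ordering rooted trees [1, 10], compared here with a spreading metric.

**Proposition 2.5.** *Let $d$ be a spreading metric on a rooted tree with edge weights $w\ge0$. Some arrangement $\pi$ puts every parent before its children and satisfies*

$$\sum_{uv\in E} w(u,v)\,|\pi(u)-\pi(v)|\le\frac52\sum_{uv\in E} w(u,v)\,d(u,v).$$

*Proof.* We use induction on the number $N$ of vertices, the case $N=1$ being trivial. Let $w_0(e)$ be the number of vertices below the edge $e$. With weights $w_0$, every arrangement that puts parents first has total weighted length $N(N-1)/2$. On the other hand, $\sum_e w_0(e)d(e)$ is at least the sum of the distances from the root, and so at least $N^2/5$.

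Take the largest $\lambda\ge0$ with $w-\lambda w_0\ge0$, and delete an edge on which this difference vanishes. Arrange both components by induction with weights $w-\lambda w_0$, and put the component of the root first. The required inequality holds for $w-\lambda w_0$ and for $\lambda w_0$, hence for their sum. $\square$

Apply the proposition to the metric of part 1. Since it holds for all weights, the minimax theorem gives part 2.

## 3 Proof of the lower bound in Theorem 2.2

Fix an arrangement $\pi$ of $T$ and put $k=h/4$, so that $R=256k^2$. A path *crosses* an interval $I=[a,b]$ if one end has position at most $a$ and the other has position at least $b$. Write $|I|=b-a$. An interval with integer endpoints and positive length is *crowded* if it is crossed by $k$ edge-disjoint paths with at most $5|I|/k$ edges in total.

We will find a crowded interval near a typical vertex $v$. Many spines pass over $v$ while carrying fine children that are much smaller than the spine of $v$. These children must share the positions near $v$, so the spines can place only a few vertices there.

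**Proposition 3.1.** *For at least $n/8$ vertices $v$, there is a crowded interval $I$ within distance $|I|$ of $\pi(v)$.*

*Proof.* Let $X$ be a copy of $T_\beta$ with $|\beta|<h$. Put $\lambda_X=\ell(\beta)/R$ and $M_X=kh\lambda_X$. Let $[a_X,b_X]$ be the smallest interval containing the positions of its spine. Call $v\in X$ *marginal for $X$* if $\pi(v)$ is within $M_X$ of $a_X$ or $b_X$, or if $v$ is among the first $M_X$ or last $M_X$ vertices of $X$. At most $8M_X=\ell(\beta)/8$ vertices are marginal for $X$. The spines are disjoint, so at most $n/8$ vertices are marginal for some copy.

More than half of all vertices have a type of length at least $2k$, and among these vertices the first $2k$ bits are uniformly distributed. Thus at least $n/4$ vertices have such a type with at least $k$ zeros among those bits. At least $n/8$ of them are never marginal. Fix one of these vertices $v$, let $\alpha$ be its type, and put $x=\pi(v)$ and $w=\ell(\alpha)$.

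Choose distinct strings $\beta_1,\dots,\beta_k$ of length less than $2k$ such that each $\beta_i0$ is a prefix of $\alpha$. Let $X_i$ be the copy of $T_{\beta_i}$ containing $v$, and put $\lambda_i=\ell(\beta_i1)$. The string $\alpha$ lies between $\beta_i$ and $\beta_i1$ in our list. By (1),

$$R\lambda_i\le w\le\lambda_{X_i}\le M_{X_i}.$$

By (2), each fine child of $X_i$ has at least $2k\lambda_i$ vertices. The fine children of $X_1,\dots,X_k$ are pairwise disjoint, because of any two of these copies, one lies in a coarse child of the other. There are two cases.

**Case 1.** *For some $X=X_i$, the position $x$ is outside $[a_X,b_X]$.*

By symmetry assume $x<a_X$. Since $v$ is not marginal, $a_X-x>M_X$, and at least $M_X$ vertices of $X$ precede $v$. These vertices are off the spine of $X$, so they belong to at least $M_X/(h\lambda_X)=k$ different children. Each such child contains a vertex left of $x$ that is joined to the spine by a path of at most $2\lambda_X$ edges. We obtain $k$ edge-disjoint paths crossing $[x,a_X]$, with at most $2k\lambda_X=M_X/(2k)$ edges in total. This interval is crowded.

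**Case 2.** *The position $x$ lies in $[a_{X_i},b_{X_i}]$ for every $i$.*

Since $v$ is not marginal, each of the $k$ spines has vertices on both sides of $I=[x,x+w]$. Let $P_i$ be a minimal subpath of the spine of $X_i$ that crosses $I$. Its internal vertices are placed inside $I$. If $q_i$ fine children are attached to these internal vertices, then $P_i$ has at most $2\lambda_i(q_i+1)$ edges.

Say that one of these children *escapes* if it has a vertex placed outside $[x-w,x+2w]$. If at least $2k$ children escape, then $k$ escape on the same side. They give $k$ edge-disjoint paths, all crossing $[x-w,x]$ or all crossing $[x+w,x+2w]$, with at most $2kw/R\le w/k$ edges in total. That interval is crowded and is within distance $w$ of $x$.

Otherwise fewer than $2k$ children escape. The rest have at most $3w+1\le4w$ vertices in total, so

$$\sum_i\lambda_iq_i\le\frac{4w}{2k}+\frac{2kw}{R}.$$

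The paths $P_i$ therefore have at most $4w/k+6kw/R\le5w/k$ edges in total, and $I$ is crowded. $\square$

Scan the crowded intervals in order of decreasing length, keeping each one that is disjoint from those already kept. Let $\mathcal J$ be the resulting family. Every position given by Proposition 3.1 is within $2|J|$ of some $J\in\mathcal J$. Each $J$ accounts for at most $5|J|+1\le6|J|$ positions. The intervals are disjoint and lie in $[1,n]$, so

$$\frac n{48}\le\sum_{J\in\mathcal J}|J|\le n.$$

For each $J\in\mathcal J$ choose $k$ paths showing that it is crowded, and let $F$ be the set of all their edges. Then $|F|\le5n/k=20n/h$. Every point of every $J$ is spanned by at least $k$ edges of $F$, so these edges have total length at least $kn/48=hn/192$. By Hölder's inequality,

$$\sum_{uv\in E}|\pi(u)-\pi(v)|^p\ge\Big(\frac{hn}{192}\Big)^p\Big(\frac h{20n}\Big)^{p-1}\ge\frac{n\,h^{2p-1}}{3840^p}.$$

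This completes the proof of Theorem 2.2. $\square$

## 4 Proof of Theorem 2.3

We cut the tree into parts, arrange the parts recursively, and reconnect them by paths whose edges have length about $D^2$. The small subtrees attached to these paths have to be inserted among the other vertices. We insert them at random, and charge the cost to edges that join a spine for the first time.

Round $D$ up to an integer. Throughout, $C$ denotes constants that depend only on $p$, and $K$ is an integer that is sufficiently large in terms of $p$. Set

$$\omega=K^2D,\qquad\sigma=KD\omega=K^3D^2,\qquad A=K^2D\sigma^{p-1},\qquad B=KA.$$

A *layout* of a forest is an injection of its vertices into $\mathbb Z$. Its *span* is the smallest interval containing the image, and its *gaps* are the unoccupied integers in the span. Its *cost* is the sum of the $p$-th powers of the edge lengths.

A *piece* is a subtree $H$ with a distinguished path $x_0,\dots,x_\ell$, again called its spine, where $\ell\ge1$. Deleting the spine edges leaves $\ell+1$ *branches*. Branch $i$ is rooted at $x_i$, and we denote its height by $\eta_i$. The *height* of the piece is $\max_i\eta_i$. Let $m$ be the number of edges off the spine. A layout of a piece is *aligned* if $x_0$ is first and $x_\ell$ is last.

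**Proposition 4.1.**

*(a) A piece of height at most $\ell$ has an aligned layout without gaps, of cost at most $A(\ell+2m)$.*

*(b) A piece of height at most $\omega\ell$ has an aligned layout with exactly $\sigma\ell$ gaps and cost at most $(2\sigma)^p\ell+Bm$. In this layout, the number of gaps preceding any vertex of branch $i$ differs from $\sigma i$ by at most $4\sigma\eta_i/\omega$.*

Theorem 2.3 follows by applying (a) to the whole tree with a longest path as its spine, since $A=O_p(D^{2p-1})$. We prepare the proof with three lemmas.

Suppose that some new vertices are assigned real positions in the span of a layout. To *insert* them, list the integers of the span together with the new vertices in order of position, and renumber the list consecutively. Break ties so that the first and last vertices stay first and last. Insertion does not change the total number of gaps, or the number preceding any old vertex.

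**Lemma 4.2.** *Let disjoint sets $W_1,W_2,\dots$ of new vertices receive random positions, independently for different sets. Suppose that each interval $I$ with $|I|\ge1$ always contains at most $60|I|$ vertices of $W_j$, and contains at most $\delta_j|I|$ in expectation. Assume $\delta=\sum_j\delta_j\le1$.*

*Then insertion multiplies the cost of the old edges by at most $1+C\delta$ in expectation. An edge inside $W_j$, or from $W_j$ to an old vertex, has expected cost at most $C\,\mathbb E(L+1)^p$, where $L$ is its length before insertion.*

*Proof.* Fix $I$ with $|I|\ge1$, and let $Y_j|I|$ be the number of vertices of $W_j$ in $I$. After insertion, two vertices positioned in $I$ are at distance at most

$$|I|\Big(1+\sum_jY_j\Big)\le|I|\prod_j(1+Y_j).$$

Since $0\le Y_j\le60$, we have $\mathbb E(1+Y_j)^p\le1+C\delta_j$. Independence gives the first claim. For the second, condition on the positions of $W_j$ and take an interval $I$ of length $L+1$ containing the edge. The factor for $W_j$ is at most $61^p$, and the other factors are bounded as before. $\square$

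A *$q$-ramp* is a piece with $q$ spine edges such that, for every $j$, its first $j$ branches have at most $100Dj$ vertices in total, and so do its last $j$ branches. It has at most $200Dq\le\omega q$ vertices, so it satisfies the hypothesis of (b).

**Lemma 4.3.** *Let $1\le q\le r/\omega$. Consider a layout of a forest with cost at most $3BDr$, whose span has length between $\sigma q/3$ and $2\sigma q$. Take $k\le17D$ new disjoint $q$-ramps for which the conclusion of (b) holds. Join each of them to the forest by two edges, one at each end of its spine. Then the ramps can be inserted so that the total cost, including all new edges, rises by at most $kAr/16$.*

*Proof.* Consider one ramp. Let $f$ be its layout from (b), with span $[0,\Lambda]$, so that $\sigma q\le\Lambda\le2\sigma q$. Since $\eta_i\le100D(i+1)$ and $\omega\ge800D$, every vertex of branch $i$ is preceded by at least $\sigma(i-1)/2$ gaps. Hence at most

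$$200D(y+\sigma)/\sigma\tag{3}$$

vertices lie within distance $y$ of the left end. The same holds at the right end.

Put $\rho(y)=\sigma+\frac12\min(y,\Lambda-y)$. Choose a single uniform $U\in[0,1]$ and move every vertex $v$ to $f(v)+U\rho(f(v))$. The new positions lie in $[0,\Lambda+\sigma]$, and distances change by a factor between $1/2$ and $3/2$.

Fix a point $\tau$, consider the vertices that can be moved to $\tau$, and let $\rho^*$ be their largest value of $\rho$. Their positions under $f$ differ by at most $\rho^*$. As $\rho$ is $\frac12$-Lipschitz, all of them have $\rho\ge\rho^*/2$. They lie within $2(\rho^*-\sigma)$ of an end, so by (3) there are at most $800D\rho^*/\sigma$ of them. The probability densities of the new positions at $\tau$ therefore sum to at most $1600D/\sigma$.

Let $a$ and $b$ be the positions of the forest vertices joined to the first and last spine vertices of the ramp. Map $[0,\Lambda+\sigma]$ into the span of the forest by moving at constant speed from $a$ to the left end, then to the right end, and then to $b$. The speed is between $1/9$ and $6$. The preimage of an interval $I$ consists of at most three intervals, each of length at most $9|I|$.

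Doing this independently for all ramps meets the conditions of Lemma 4.2 with $\delta_j=CD/\sigma$. Their sum is at most 1 when $K$ is large. Before insertion, each ramp edge is at most 9 times as long as under $f$, and each joining edge has length at most $6\sigma$. The expected increase in cost is thus at most

$$Ck\Big(\frac D\sigma\cdot BDr+BDq+\sigma^pq\Big)\le\frac{CkAr}{K}\le\frac{kAr}{16}.$$

Here we used $q\le r/\omega$ and $BD/\omega=\sigma^p/\omega=A/K$. $\square$

**Lemma 4.4.** *Let $H$ be a piece with at most $2Dr$ vertices, and let $q$ be an integer with $1\le q\le r/\omega$.*

*(i) Let $y_0,\dots,y_N$ be a path in $H$. For all but at most $r/25$ indices $1\le a\le N-q-1$, deleting the edges $y_{a-1}y_a$ and $y_{a+q}y_{a+q+1}$ cuts out a $q$-ramp with spine $y_a,\dots,y_{a+q}$.*

*(ii) For some $0\le k\le16D$, one can remove $k$ disjoint subtrees from branches of height greater than $r/4$, leaving a piece $H'$ of height at most $r/4$ with the same spine. Each removed subtree consists of a $q$-ramp and a piece $O_j$. The ramp is joined to $H'$ at one end of its spine and to $O_j$ at the other. Each $O_j$ satisfies the hypothesis of (a) and has at least $r/8$ spine edges.*

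*Proof.* (i) Delete the edges of the path and let $\mu_i$ be the size of the component of $y_i$. Call $i$ *bad* if some interval of indices starting at $i$ has average $\mu$ greater than $100D$. Scanning from the left, we can cover the bad indices by disjoint intervals of this kind. There are therefore at most $2Dr/(100D)=r/50$ bad indices. The same bound holds for intervals ending at $i$. It suffices that $a$ avoids the first exceptional set and $a+q$ avoids the second.

(ii) For each vertex $z$ at distance greater than $r/4$ from the spine, apply (i) to the path from the spine to $z$. Since $r\ge\omega$ is large, we can take $a\le r/16$, and then $a+q+1\le r/8$. Associate with $z$ the subtree of its branch rooted at $y_a$.

Any two of these subtrees are nested or disjoint. Remove the maximal ones, using one choice of $z$ for each. Let $O_j$ be the part rooted at $y_{a+q+1}$, with a longest path from this root as its spine. Its height is at most its spine length, which is at least $r/8$ because $O_j$ contains $z$. The $O_j$ are disjoint, so $k\le16D$. $\square$

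*Proof of Proposition 4.1.* We prove (a) and (b) together by induction on the number $|H|$ of vertices.

The base cases use the following *plain layout*. The path metric multiplied by $D$ is spreading, by the argument in Section 2. By Proposition 2.5, each branch has an arrangement with its root first and total edge length at most $3D$ times its number of edges. Place these arrangements side by side in spine order, reversing the last one. The result is aligned.

**Part (a).** If $|H|\le\sigma$, the plain layout has total edge length at most $4D(\ell+m)$ and no edge longer than $\sigma$. Its cost is at most $A(\ell+2m)$.

Otherwise put $r=\ell$ and $q=\lfloor|H|/\sigma\rfloor$. All vertices are within $2r$ of $x_0$, so $|H|\le2Dr$ and $1\le q\le r/\omega$. Apply Lemma 4.4(ii).

If $k=0$, delete a middle spine edge. Both resulting pieces have at least $r/4$ spine edges and height at most $r/4$. Concatenate their layouts from (a). The deleted edge has length 1, so the cost bound holds.

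If $k\ge1$, apply Lemma 4.4(i) to the spine of $H$ to obtain one more ramp, with $r/3<a\le r/2$. This ramp has fewer than $r/4$ vertices, so nothing was removed from its branches. Deleting it from $H'$ leaves pieces $H_1$ and $H_2$, each with at least $r/4$ spine edges and height at most $r/4$.

Concatenate the layouts given by (a) for $H_1,O_1,\dots,O_k,H_2$. The spines of the $O_j$ contain at least $kr/8$ edges that were off the spine of $H$. The concatenation therefore costs at most

$$A(\ell+2m)-kAr/8,$$

which is at most $3BDr$. The $k+1$ ramps contain at most $3400D^2q\le|H|/2$ vertices. Hence the span of the concatenation has length between $\sigma q/3$ and $2\sigma q$. Lemma 4.3 inserts the ramps at an additional cost of at most $(k+1)Ar/16\le kAr/8$. The result is aligned and has no gaps.

**Part (b).** Put $r=\omega\ell$, so that $|H|\le2Dr=2\sigma\ell/K$. If $\ell\le2$, then $|H|\le\sigma$. Take the plain layout and put $\sigma$ gaps between consecutive branches. Spine edges have length at most $2\sigma$, and the other edges cost at most $3D\sigma^{p-1}m\le Bm$. Exactly $\sigma i$ gaps precede branch $i$.

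If $\ell\ge3$, apply Lemma 4.4(ii) with $q=\ell$, and delete a middle spine edge of $H'$. Both parts have at least $\ell/4$ spine edges and height at most $\omega\ell/4$, so (b) applies to them. Concatenate their layouts with $\sigma$ gaps in between. This layout of $H'$ has $\sigma\ell$ gaps and satisfies the condition on preceding gaps. With $M=\sum_j|O_j|\ge kr/8$, its cost is at most

$$(2\sigma)^p\ell+Bm-BM.\tag{4}$$

If $k=0$ we are done. Otherwise note that $(2\sigma)^p\ell+Bm\le3BDr$.

Concatenate the layouts of the $O_j$ from (a) into a block of $M$ consecutive positions. The block costs at most $2AM$. Give it a uniformly random real offset within the span of the layout of $H'$. The offset ranges over an interval of length at least $\sigma\ell/2$, so Lemma 4.2 applies with

$$\delta=\frac{2M}{\sigma\ell}=\frac{2M}{KDr}\le1.$$

For some offset, inserting the block adds at most

$$C\delta BDr+CAM\le CBM/K\le BM/2$$

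to the cost. The cost is still at most $3BDr$, and the span has length between $\sigma\ell$ and $2\sigma\ell$. Lemma 4.3 now inserts the ramps for at most $kAr/16\le BM/2$. Together with (4), this gives the cost bound.

It remains to check the number of preceding gaps for the inserted vertices. Each belongs to a branch with $\eta_i>r/4$. For such a branch $4\sigma\eta_i/\omega>\sigma\ell$, so the condition holds wherever the vertex is placed. $\square$

Theorems 2.2 and 2.3 determine the dependence on local density for unweighted trees. We have not proved a matching upper bound in terms of $n$. We leave open whether every $\Omega(1)$-separable spreading metric can be rounded with loss $O_p((\log\log n)^{1-1/p})$ for fixed $p>1$.
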